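\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exam}[theo]{Example}
\newtheorem*{assum}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cn}[1]{\langle #1\rangle}

\title{Small-time solvability of flows of forward-backward SDEs coupled through the diagonal of $Z$, for bounded regular data}
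\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study flows of forward-backward SDEs whose drift, volatility and generators depend on the diagonal term $Z^s_s$, and whose $t$-th backward equation depends on $X_t$ and $\E_t[X_s]$. Their solvability was left open by Hamaguchi. We take random, possibly degenerate, Lipschitz coefficients that are bounded in the state variables, with backward data smooth in $(X_t,\E_t[X_s],Y^t,Z^t)$ and H\"older of order above $1/2$ in $t$. We construct the diagonal term and prove small-time existence, with uniqueness in a BMO ball, when $\kappa\ell<1$. Here $\kappa$ and $\ell$ are the Lipschitz constants of the volatility in $Z^s_s$ and of the terminal function in $X_T$. We also need one of two conditions. Either the coefficients are Lipschitz in the Brownian path and the terminal function is $C^{1,1}$ in $X_T$, or the generator is affine in $Z^t$ and $\kappa$ times the random oscillation of the terminal data is small. The constant $1$ is optimal. Unlike a classical forward-backward SDE, a flow with $\kappa\ell<1$ can have a second square-integrable solution on arbitrarily short horizons.
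\end{abstract}

\section{Introduction}

This paper is concerned with the system
\begin{equation}\label{flow}
\begin{cases}
dX_s=B(s,X_s,Y^s_s,Z^s_s)\,ds+\Sigma(s,X_s,Y^s_s,Z^s_s)\,dW_s,\ s\in[0,T],\\
dY^t_s=-F(t,s,X_t,\E_t[X_s],X_s,Y^s_s,Z^s_s,Y^t_s,Z^t_s)\,ds+Z^t_s\,dW_s,\ s\in[t,T],\\
X_0=x_0,\quad Y^t_T=G(t,X_t,\E_t[X_T],X_T),\ t\in[0,T].
\end{cases}
\end{equation}
The processes $X$, $Y^t$ and $W$ have dimensions $n$, $m$ and $d$, and the coefficients are random. There is one backward SDE (BSDE) for each $t$, and the equations interact through the diagonal terms $Y^s_s$ and $Z^s_s$. Hamaguchi \cite{Ham1} proved that such a flow is well posed for small $T$ when $Z^s_s$ is absent. In \cite[Section 4]{Ham1} he proposed \eqref{flow} as an open problem, and pointed out that even the meaning of $Z^s_s$ is unclear.

Flows describe open-loop equilibria of time-inconsistent control problems; see Hu, Jin and Zhou \cite{HJZ}. Informally, $(Y^t,Z^t)$ is the adjoint pair of the player at time $t$, and the control at time $s$ is read off from the Hamiltonian at $(Y^s_s,Z^s_s)$. If the control acts on the volatility, then it is a function of $Z^s_s$, and this term enters $B$, $\Sigma$ and $F$.

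Several parts of the problem have been studied since. Hamaguchi \cite{Ham2} showed that continuity of $t\mapsto Z^t$ does not suffice to define $Z^s_s$, and constructed it when this map is $C^1$. Hern\'andez and Possama\"i \cite{HP} solved backward Volterra equations whose generator contains $Z^s_s$, for data differentiable in $t$ and a given forward process. Wang, Yong and Zhang \cite{WYZ} treated coupled Volterra systems with no $Z$ in the forward equation, assuming that a path-dependent PDE has a classical solution. Possama\"i and Rodriguez Polo \cite{PR} handled dependence on $X_t$ in Markovian problems with uncontrolled volatility. For the nonlocal PDEs associated with controlled volatility, Lei and Pun \cite{LP} proved local well-posedness, and L\"u, Ma and Wang \cite{LMW} proved global well-posedness of the equilibrium HJB equation. These PDE results need deterministic coefficients and uniform ellipticity. None of these works covers \eqref{flow}. The presence of $X_t$ and $\E_t[X_s]$ makes $t\mapsto Z^t$ as rough as a Brownian path, even for smooth coefficients.

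We solve \eqref{flow} for Lipschitz coefficients that are bounded in the state variables, assuming that $F$ and $G$ have two Lipschitz derivatives in $(X_t,\E_t[X_s],Y^t,Z^t)$ and are H\"older of order $\beta>1/2$ in $t$. No nondegeneracy, monotonicity or Markov property is used. Our first result is the construction of $Z^s_s$ (Proposition \ref{diag}). The second, and main, result is Theorem \ref{main}. Let $\kappa$ be the Lipschitz constant of $\Sigma$ in $Z^s_s$ and $\ell$ that of $G$ in $X_T$. If $\kappa\ell<1$ and $T$ is small, there is exactly one solution whose diagonal lies in a certain BMO ball, in each of the following cases.
\begin{itemize}
\item[(a)] The dependence on $\omega$ is merely measurable, $F$ is affine in $Z^t_s$, and $\kappa$ times the conditional oscillation of the terminal data is small. The last condition holds if $G$ is deterministic or if $\kappa$ is small.
\item[(b)] The coefficients and the relevant derivatives are Lipschitz in the Brownian path, and $G$ is $C^{1,1}$ in $X_T$. Here $F$ may be nonlinear in all variables, and the solution is also the only one with a bounded diagonal.
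\end{itemize}
The condition $\kappa\ell<1$ is the one known for classical forward-backward SDEs \cite{MY}. It cannot be relaxed to $\kappa\ell\le1$, and it does not involve the Lipschitz constants of $G$ in $X_t$ and $\E_t[X_T]$. If $\kappa$ is small and $F$ is bounded in $Z^s_s$, uniqueness holds among all square-integrable solutions. Our third result is that this can fail as soon as $\kappa\ell>1/\sqrt2$, in contrast with the classical case (Theorem \ref{nonunique}). Boundedness and smoothness are the price we pay for the term $Z^s_s$. When that term is absent, the theorem of \cite{Ham1} needs neither.

We regard $(X_t,\E_t[X_\cdot])$ as a Hilbert-space-valued parameter, expand $Z^t$ to first order in it, and sum the errors over nested partitions. The idea of such expansions comes from controlled rough paths and sewing \cite{Gub,Le}. Partitions by exit times are classical in stochastic integration \cite{Kar}, and adapted partitions are used for rough semimartingales in \cite{FZ}. What we add is a Lipschitz estimate for the diagonal that loses no integrability and keeps the constant $\ell$. In case (b) we bound $Z$ by reflecting Brownian increments, a variant of the decoupling method of Geiss and Ylinen \cite{GY}.

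Section \ref{s2} constructs the diagonal and proves solvability. Section \ref{s3} gives the examples of non-uniqueness, and Section \ref{s4} lists the remaining problems.

\section{A flow of forward-backward SDEs with a diagonal $Z$-term}\label{s2}

\subsection{Notations}

Let $0<T\le1$. We work on the Wiener space $\Omega=C_0([0,T];\R^d)$ with the supremum norm, the canonical process $W$ and its augmented filtration $\mathbb F=(\cF_t)$. Matrices and operators carry the Hilbert--Schmidt norm. We write $L^2_{\mathbb F}(S,T)$ for the square-integrable progressively measurable processes on $[S,T]$, and $\E_\tau=\E[\,\cdot\,|\cF_\tau]$. For a random variable $\chi$, a process $V$ and a stopping time $\tau$, put
\[
\cn{\chi}_{q,\tau}=\E_\tau[|\chi|^q]^{1/q},\qquad
\|V\|_{q,\tau}=\Big\langle\Big(\int_\tau^T|V_s|^2ds\Big)^{1/2}\Big\rangle_{q,\tau}.
\]
The index $q$ is omitted when $q=2$. Put $\sd_\tau(\chi)=\cn{\chi-\E_\tau\chi}_\tau$. The BMO norm is $\|V\|_*=\sup_\tau\operatorname{ess\,sup}\|V\|_\tau$. A process given on $[\tau,T]$ is extended by zero.

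We use the following standard facts; see \cite{Zha} for (E1) and \cite{DM} for (E2) and Fefferman's inequality. The letter $\theta$ always denotes a stopping time.
\begin{itemize}
\item[(E1)] Let $U_s=\chi+\int_s^Tg\,dr-\int_s^TV\,dW$ on $[\tau,T]$, with square-integrable processes taking values in separable Hilbert spaces. Then $\|V\|_\tau=\sd_\tau(\chi+\int_\tau^Tg\,dr)$. If $|g|\le k(|U|+|V|)+\gamma$, then
\[
\Big\langle\sup_{[\tau,T]}|U|\Big\rangle_\tau+\|V\|_\tau\le C(k)\Big(\cn{\chi}_\tau+\Big\langle\int_\tau^T\gamma\,dr\Big\rangle_\tau\Big).
\]
\item[(E2)] (Garsia--Neveu.) Let $A$ be continuous, adapted and nondecreasing, and let $\Xi\ge0$. If $\E_\theta[A_T-A_\theta]\le\E_\theta\Xi$ for all $\theta\ge\tau$, then $\cn{A_T-A_\tau}_{k,\tau}\le k\cn{\Xi}_{k,\tau}$ for $k\ge1$.
\item[(E3)] $\cn{\int_\tau^T|V||V'|\,ds}_\tau\le C\|V\|_*\|V'\|_\tau$. This is Fefferman's inequality followed by (E2).
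\item[(E4)] Let $A$ be an optional random measure with $\E_\theta A([\theta,T])\le k$ for all $\theta\ge\tau$. Then $\E_\tau\int_{[\tau,T]}U\,dA\le k\,\E_\tau\sup_{[\tau,T]}U$ for continuous adapted $U\ge0$. To see this, write $U=\int_0^\infty\mathbf 1_{\{U>c\}}dc$ and stop when $U$ first exceeds $c$.
\item[(E5)] $\cn{\int_\tau^TV\,dW}_{q,\tau}\le c_q\|V\|_{q,\tau}$ for $q\ge2$, where $c_q^2=\frac{q(q-1)}2(\frac q{q-1})^{q-2}$. This follows from It\^o's formula and the inequalities of H\"older and Doob. Note that $c_q\to1$ as $q\downarrow2$.
\end{itemize}

\subsection{Equilibrium solutions and the diagonal term}

We write the coefficients as $B(s,x,\eta,\zeta)$, $\Sigma(s,x,\eta,\zeta)$, $F(t,s,\xi,\bar x,x,\eta,\zeta,y,z)$ and $G(t,\xi,\bar x,x)$, and group the variables as
\[
v=(\xi,\bar x,y,z),\qquad w=(x,\eta,\zeta).
\]
Replacing $t$ by $t\wedge s$, we regard $F$ as given for all $t,s\in[0,T]$. Fix $L\ge1$ and $\beta\in(1/2,1]$. All bounds below are uniform in the variables not displayed.

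\begin{assum}\leavevmode
\begin{description}
\item[(H1)] $B,\Sigma,F$ are progressively measurable and $G$ is $\cF_T$-measurable. The functions $B$ and $\Sigma$ are $L$-Lipschitz in $w$, and
\[
|B(s,x,\eta,0)|+|\Sigma(s,x,\eta,0)|+|G|\le L,\qquad |F|\le L(1+|y|+|z|+|\zeta|).
\]
\item[(H2)] $F$ and $G$ are twice differentiable in $v$. They and their $v$-derivatives of orders one and two are $L$-Lipschitz in $(v,w)$.
\item[(H3)] For $\psi=F,G,\partial_vF,\partial_vG$, the difference $\psi(t,\cdot)-\psi(t',\cdot)$ is $L|t-t'|^\beta$-Lipschitz in $(v,w)$. Moreover,
\[
|G(t,\cdot)-G(t',\cdot)|\le L|t-t'|^\beta,\quad |F(t,\cdot)-F(t',\cdot)|\le L|t-t'|^\beta(1+|y|+|z|+|\zeta|).
\]
\item[(H4a)] $\partial_zF$ does not depend on $(v,w)$.
\item[(H4b)] The Lipschitz conditions in (H1)--(H3) hold with $w$ enlarged to $(x,\eta,\zeta,\omega)$. Moreover, $\partial_xG$ exists and is $L$-Lipschitz in $(x,\omega)$.
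\end{description}
\end{assum}

Conditions (H1)--(H3) are in force throughout this section, while (H4a) and (H4b) are alternatives. We say that $F$ is \emph{bounded in $\zeta$} if $|\zeta|$ can be omitted from the bounds on $F$ in (H1) and (H3). Let $\kappa\le L$ be a Lipschitz constant of $\Sigma$ in $\zeta$, and $\ell\le L$ one of $G$ in $x$. The oscillation of the terminal data is
\[
\varpi=\sup_{\tau,t,\xi,\bar x,x}\operatorname{ess\,sup}\big(\sd_\tau(G(t,\xi,\bar x,x))+\sd_\tau(\partial_vG(t,\xi,\bar x,x))\big).
\]
By approximation, the same bound holds for $\cF_\tau$-measurable arguments. The letter $C$ denotes constants depending only on $L$, $\beta$ and the dimensions. We always have $\varpi\le C$. Also $\varpi=0$ for deterministic $G$, and $\varpi\le C\sqrt T$ under (H4b).

\begin{defi}
Let $Z^t\in L^2_{\mathbb F}(t,T)$ for each $t$. For a deterministic partition $\Pi=\{t_k\}$, put $Z^\Pi_s=Z^{t_k}_s$ on $[t_k,t_{k+1})$. A process $\cZ$ is the \emph{diagonal} of $Z$ if $Z^\Pi\to\cZ$ in $\mathrm{Leb}\otimes\mathbb P$-measure as the mesh $\|\Pi\|$ tends to zero.

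A triplet $(X,Y,Z)$ is an \emph{equilibrium solution} of \eqref{flow} if $X$ and each $Y^t$ are continuous and adapted,
\[
\E\sup_s|X_s|^2+\sup_t\E\Big[\sup_{s\ge t}|Y^t_s|^2+\int_t^T|Z^t_s|^2ds\Big]<\infty,
\]
$(Y^s_s)$ has a progressively measurable version $\cY$, $Z$ has a diagonal $\cZ\in L^2_{\mathbb F}(0,T)$, and \eqref{flow} holds for each $t$ with $(Y^s_s,Z^s_s)$ read as $(\cY_s,\cZ_s)$.
\end{defi}

The diagonal does not depend on the versions chosen for the $Z^t$. If $(t,s)\mapsto Z^t_s$ is continuous, it is the pointwise diagonal.

We first prescribe the diagonal terms and solve the resulting decoupled equations. Fix a starting time $S\in[0,T)$ and a square-integrable $\cF_S$-measurable $X_S$. Stopping times now take values in $[S,T]$. An \emph{input} is a pair $u=(\eta,\zeta)\in L^2_{\mathbb F}(S,T)$ with $T\|\zeta\|_*^2\le1$. This last condition is dropped if $F$ is bounded in $\zeta$. Let $X$ solve $dX_s=B_s\,ds+\Sigma_s\,dW_s$, where $B_s=B(s,X_s,u_s)$ and $\Sigma_s=\Sigma(s,X_s,u_s)$. Put
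\[
\rho_\tau=\sqrt T+(\kappa+\sqrt T)\|\zeta\|_\tau .
\]

Let $\HH=\R^n\times H^1([0,T];\R^n)$, with $|(\xi,\phi)|^2=|\xi|^2+|\phi(0)|^2+T\int_0^T|\phi'|^2$. The maps $J_r(\xi,\phi)=(\xi,\phi(r))$ satisfy $|J_r|\le C$. Define
\[
p_t=(X_t,\phi_t),\qquad \phi_t(r)=X_S+\int_S^t\Sigma_s\,dW_s+\E_t\int_S^{r\vee S}B_s\,ds .
\]
Then $J_rp_t=(X_t,\E_t[X_r])$ for $r\ge t$. The process $p$ is the sum of $(\int_S^\cdot B\,ds,0)$ and a continuous $\HH$-valued martingale, and $\cn{\phi_T-\phi_\tau}_\tau^2\le\|\Sigma\|_\tau^2+T\|B\|_\tau^2$. Doob's inequality and orthogonality of martingale increments give, for stopping times $\tau\le\tau_0\le\tau_1\le\cdots$,
\begin{equation}\label{var}
\E_\tau\sum_k\sup_{\tau_k\le s\le\tau_{k+1}}|p_s-p_{\tau_k}|^2\le C\big(\|\Sigma\|_\tau^2+T\|B\|_\tau^2\big)\le C\rho_\tau^2 .
\end{equation}

For an $\cF_\tau$-measurable parameter $a=(t,p)\in[0,T]\times\HH$, let $(Y(a),Z(a))$ solve on $[\tau,T]$
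\[
Y_s=G(t,J_Tp,X_T)+\int_s^TF(t,r,J_rp,X_r,u_r,Y_r,Z_r)\,dr-\int_s^TZ_r\,dW_r .
\]
Let $(\nabla Y(a),\nabla Z(a))$ solve the linearized equation
\[
\nabla Y_s=\partial_{(\xi,\bar x)}G\,J_T+\int_s^T\partial_vF\,(J_r,\nabla Y_r,\nabla Z_r)\,dr-\int_s^T\nabla Z_r\,dW_r
\]
in the Hilbert space of bounded linear maps from $\HH$ to $\R^m$. The derivatives are evaluated along $(Y(a),Z(a))$. By uniqueness, two such solutions agree after $\tau$ on any event of $\cF_\tau$ where their parameters agree. Write
\[
\bY=(Y,\nabla Y),\quad \bZ=(Z,\nabla Z),\quad a_\tau=(\tau,p_\tau),\quad \dist\big((t,p),(t',p')\big)=|t-t'|^\beta+|p-p'| .
\]
The $t$-th BSDE of \eqref{flow}, with $u$ in place of the diagonal terms, has the solution $(Y^t,Z^t)=(Y(a_t),Z(a_t))$.

\begin{lemm}\label{two}
For $\cF_\tau$-measurable parameters $a,b$ and all $\theta\ge\tau$,
\[
|\bY_\theta(a)|+\|\bZ(a)\|_\theta\le C,\qquad |\bY_\theta(b)-\bY_\theta(a)|+\|\bZ(b)-\bZ(a)\|_\theta\le C\dist(a,b).
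\]
For $\cF_\tau$-measurable $(t,p)$ and $e\in\HH$,
\begin{equation}\label{taylor}
Z(t,p+e)-Z(t,p)=\int_0^1\nabla Z(t,p+\alpha e)\,e\,d\alpha\quad\text{on }[\tau,T].
\end{equation}
\end{lemm}

\begin{proof}
Let $\Delta$ denote the value at $b$ minus the value at $a$. Apply (E1) to $Y$, $\nabla Y$, $\Delta Y$ and $\Delta\nabla Y$, in this order, with $\gamma$ equal to $C$ times
\[
1+|\zeta|,\qquad 1,\qquad \dist(a,b)(1+|Y(a)|+|Z(a)|+|\zeta|),
\]
\[
(\dist(a,b)+|\Delta Y|+|\Delta Z|)(1+|\nabla Y(a)|+|\nabla Z(a)|),
\]
respectively. We use $\cn{\int_\theta^T|\zeta|ds}_\theta\le1$, and (E3) in the last case. If $F$ is bounded in $\zeta$, the terms $|\zeta|$ are absent. This proves the estimates.

For \eqref{taylor} we may localize so that $e$ is bounded. With $b=(t,p+\alpha e)$, the remainder $\Delta Y-\alpha\nabla Y(a)e$ has terminal value $O(\alpha^2)$ and falls under (E1) with $\gamma=C(|\alpha e|+|\Delta Y|+|\Delta Z|)^2$. By (E3), $\Delta Z-\alpha\nabla Z(a)e=O(\alpha^2)$ in $L^2_{\mathbb F}$. So $\alpha\mapsto Z(t,p+\alpha e)$ is $C^1$ with the stated derivative.
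\end{proof}

A \emph{random partition} $\pi$ is a sequence of stopping times $S=\tau_0\le\tau_1\le\cdots$ that increases strictly until it reaches $T$, after an integrable number of steps. We identify it with its set of points. It is \emph{$\eps$-fine} if, for all $k$,
\[
s-\tau_k\le\eps^2\quad\text{and}\quad|p_s-p_{\tau_k}|\le\eps\qquad\text{for }s\in[\tau_k,\tau_{k+1}].
\]
The \emph{$\eps$-refinement} $\pi'$ of a random partition $\pi$ is built from left to right. Each next point is the first time at which a point of $\pi$ is reached or one of these two bounds is attained. Every point of $\pi'\setminus\pi$ ends an interval whose length plus squared $p$-increment is at least $\eps^2$. Hence \eqref{var} gives
\begin{equation}\label{count}
\E_\theta\,\#\big((\pi'\setminus\pi)\cap[\theta,T]\big)\le\mathbf 1_{\{\theta\notin\pi\}}+C\rho_\theta^2\eps^{-2}.
\end{equation}
Our approximation of the diagonal is
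\[
A^\pi_s=Z_s(a_{\tau_k})+\nabla Z_s(a_{\tau_k})(p_s-p_{\tau_k}),\qquad s\in[\tau_k,\tau_{k+1}).
\]

\begin{prop}\label{diag}
For every input, $(Y^s_s)$ has a bounded progressively measurable version $\cY$, and $(Z^t)$ has a diagonal $\cZ\in L^2_{\mathbb F}(S,T)$. If $\pi$ is $\eps$-fine, $\eps\le1$ and $\theta\in\pi$, then
\begin{equation}\label{sew}
\|\cZ-A^\pi\|_\theta\le C\eps^{2\beta-1}\rho_\theta .
\end{equation}
Moreover, with a constant $C_0$ depending only on $L$, $\beta$ and the dimensions,
\begin{equation}\label{crude}
\|\cZ\|_\theta\le C_0(1+\rho_\theta)\qquad\text{for all }\theta.
\end{equation}
\end{prop}

\begin{proof}
Let $\pi\subset\pi'$, with $\pi$ $\eps$-fine. Let $[\tau,\tau^+)$ be an interval of $\pi'$, and let $\tau^-$ be the last point of $\pi$ not after $\tau$. Put $e=p_\tau-p_{\tau^-}$ and $a(\alpha)=(\tau^-,p_{\tau^-}+\alpha e)$. These are $\cF_\tau$-measurable. By \eqref{taylor}, on $[\tau,\tau^+)$,
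\begin{equation}\label{germ}
\begin{split}
A^{\pi'}-A^\pi={}&\big[Z(a_\tau)-Z(a(1))\big]+\int_0^1\big[\nabla Z(a(\alpha))-\nabla Z(a(0))\big]e\,d\alpha\\
&+\big[\nabla Z(a_\tau)-\nabla Z(a(0))\big](p-p_\tau).
\end{split}
\end{equation}
This vanishes if $\tau\in\pi$. By Lemma \ref{two}, the three terms, restricted to $[\tau,\tau^+)$, have $\|\cdot\|_\tau$-norms at most $C\eps^{2\beta}$, $C\eps^2$ and $C\eps^2$. Therefore, for $\theta\in\pi$,
\begin{equation}\label{compare}
\|A^{\pi'}-A^\pi\|_\theta^2\le C\eps^{4\beta}\,\E_\theta\,\#\big((\pi'\setminus\pi)\cap[\theta,T]\big).
\end{equation}

Let $\pi_0=\pi$, and let $\pi_j$ be the $2^{-j}\eps$-refinement of $\pi_{j-1}$. By \eqref{count} and \eqref{compare},
\[
\|A^{\pi_j}-A^{\pi_{j-1}}\|_\theta\le C(2^{-j}\eps)^{2\beta-1}\rho_\theta .
\]
Thus $A^{\pi_j}$ converges in $L^2_{\mathbb F}(S,T)$ to a process $\cZ$ satisfying \eqref{sew}. Also $\E\,\#\pi_j=O(4^j)$. If $\tilde\pi_j$ arises from another choice of $(\pi,\eps)$, apply \eqref{compare} to the common refinement $\pi_j\cup\tilde\pi_j$. It shows that $A^{\pi_j}-A^{\tilde\pi_j}=O(2^{-j(2\beta-1)})$ in $L^2_{\mathbb F}$. So $\cZ$ does not depend on the choice.

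For \eqref{crude}, let $\pi$ be the $1$-refinement of $\{S,\theta,T\}$. By Lemma \ref{two} and \eqref{count}, $\|A^\pi\|_\theta^2\le C(1+\rho_\theta^2)$. Now use \eqref{sew}.

Next let $\Pi=\{t_k\}$ be deterministic, with $\|\Pi\|\to0$. For fixed $\eps$, the $\eps$-refinement of $\Pi$ equals $\Pi$ with probability tending to one, since $p$ is continuous. Hence \eqref{sew} shows that $A^\Pi\to\cZ$ in measure. To compare $A^\Pi$ with $Z^\Pi$, let $\pi$ be the $\eps$-refinement of $\{S,T\}$. Put $\hat a_k=a_\tau$, where $\tau$ is the last point of $\pi$ not after $t_k$. On $[t_k,t_{k+1})$,
\[
A^\Pi-Z^\Pi=\big[\nabla Z(a_{t_k})-\nabla Z(\hat a_k)\big](p-p_{t_k})+\nabla Z(\hat a_k)(p-p_{t_k}).
\]
By Lemma \ref{two}, (E4) and \eqref{var}, the first term has norm at most $C\eps\,\E[\rho_S^2]^{1/2}$ in $L^2_{\mathbb F}(S,T)$. The time integral of the square of the second is at most
\[
\sup_{|s-t|\le\|\Pi\|}|p_s-p_t|^2\sum_{\tau\in\pi}\int_\tau^T|\nabla Z_s(a_\tau)|^2ds,
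\]
which tends to zero a.s. Since $\eps$ is arbitrary, $Z^\Pi\to\cZ$ in measure.

Finally, define $Y^\Pi$ like $Z^\Pi$. By Lemma \ref{two} and the continuity of $p$, along dyadic partitions $Y^\Pi_s\to Y^s_s$ a.s.\ for each $s<T$. This gives $\cY$.
\end{proof}

We write $\Phi(u)=(\cY,\cZ)$. From now on we fix $R=3C_0$ and assume $T\le R^{-2}$. Except in the proof of Theorem \ref{main}(iii), we consider inputs such that, for a number $\rho$,
\begin{equation}\label{small}
\|\zeta\|_*\le R,\qquad \sqrt T+(\kappa+\sqrt T)\|\zeta\|_*\le\rho\le1 .
\end{equation}

To keep the constant $\ell$, we must not estimate the intervals of a partition separately. Let $\theta=\theta_0\le\theta_1\le\cdots$ be the points of a random partition from $\theta$ on, and let $V^k$ be a process on $[\theta_k,T]$. Write $\int_{\theta_k}^{\theta_{k+1}}=\int_{\theta_k}^T-\int_{\theta_{k+1}}^T$, sum by parts and use the Cauchy--Schwarz inequality. This gives
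\begin{equation}\label{tele}
\Big\|\sum_kV^k\mathbf 1_{[\theta_k,\theta_{k+1})}\Big\|_\theta^2\le\|V^0\|_\theta^2+\E_\theta\sum_{k\ge1}\|V^k-V^{k-1}\|_{\theta_k}\|V^k+V^{k-1}\|_{\theta_k}.
\end{equation}

\begin{lemm}\label{sharp}
Under \eqref{small}, $\|\nabla Z(a)\|_*\le C(\varpi+\rho)$ for every parameter $a$, and
\[
\|\cZ\|_*\le\kappa\ell\|\zeta\|_*+C(\varpi+\sqrt T+\rho^{2\beta}).
\]
\end{lemm}

\begin{proof}
We have $\cn{X_T-X_\theta}_\theta\le\kappa\|\zeta\|_*+C\sqrt T$. Use the identity in (E1), and replace $X_T$ by $X_\theta$ in the terminal values. By Lemma \ref{two}, the generators contribute at most $C\sqrt T$. We obtain the bound on $\nabla Z(a)$, and
\[
\|Z(a)\|_*\le z_0:=\kappa\ell\|\zeta\|_*+\varpi+C\sqrt T .
\]
Let $\pi$ be the $\rho$-refinement of $\{S,\theta,T\}$. By \eqref{count}, the conditional expectation of the number of its points in $[\theta,T]$ is at most $C$. Put $V^k=Z(a_{\theta_k})$ and $z_1=\rho^{2\beta}+(\varpi+\rho)\rho$. By \eqref{taylor} and Lemma \ref{two}, $\|V^k-V^{k-1}\|_{\theta_k}\le Cz_1$. So the right side of \eqref{tele} is at most $z_0^2+Cz_0z_1\le(z_0+Cz_1)^2$. The gradient part of $A^\pi$ and the error in \eqref{sew} each have norm at most $Cz_1$. Since $z_1\le\varpi+2\rho^{2\beta}$, the claim follows.
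\end{proof}

\subsection{Stability estimates for the diagonal term}\label{stab}

Consider two initial states $X^i_S$ and two inputs $u^i$ on $[S,T]$, both satisfying \eqref{small}. The symbol $\delta$ denotes the value for $i=1$ minus the value for $i=2$.
\begin{itemize}
\item Under (H4a), both systems have the given coefficients, and we put $\mu=|\delta X_S|$.
\item Under (H4b), the coefficients of the first system are evaluated at $\vartheta\omega$, and we put $\mu=\sup_s|(\vartheta\omega)_s-\omega_s|$. Here, for some $t\le S$,
\begin{equation}\label{refl}
(\vartheta\omega)_s=\omega_s-2(\omega_{s\wedge S}-\omega_{s\wedge t}).
\end{equation}
This map reflects the increments on $[t,S]$, and it is the identity if $t=S$.
\end{itemize}
In both cases $\mu$ is $\cF_S$-measurable. Put
\[
Q^2=\sup_{[S,T]}|\delta p|^2+\int_S^T(|\delta\Sigma_s|^2+T|\delta B_s|^2)\,ds,\qquad
M_\tau^2=\E_\tau\Big[Q^2+\int_S^T|\delta u_s|^2ds+\mu^2\Big],
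\]
and $M^*=\sup_{[S,T]}M$. The process $M$ is continuous, $M_\tau\ge\sup_{[S,\tau]}|\delta p|$, and $M^*\ge Q$. The first inequality in \eqref{var} applies to $\delta p$, and bounds the corresponding sum by $C\cn{Q}_\tau^2$.

Under (H4b) we shall use the condition
\begin{equation}\label{tame}
|\nabla Z^2(a)|\le K\quad\text{a.e., for every parameter }a.
\end{equation}
It concerns the second system only. Under (H4a) it is not needed, and we put $K=0$. Constants that also depend on $K$ are denoted by $C_K$.

\begin{lemm}\label{four}
Let $a^i=(t,p^i)$ and $b^i=(t',p^i+e^i)$ be $\cF_\tau$-measurable, with $|p^1-p^2|\le M_\tau$, $|\delta e|\le2M_\tau$ and $\dist(a^i,b^i)\le\nu$ for a number $\nu$. Write $\delta\bZ(a)=\bZ^1(a^1)-\bZ^2(a^2)$, and similarly for $\bY$ and $b$. Then
\begin{equation}\label{first}
\Big\langle\sup_{[\tau,T]}|\delta\bY(a)|\Big\rangle_\tau+\|\delta\bZ(a)\|_\tau\le CM_\tau,
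\end{equation}
and the same holds for $b$. Under (H4a), or under (H4b) and \eqref{tame},
\begin{equation}\label{second}
\|\delta\bZ(b)-\delta\bZ(a)\|_\tau\le C_K(\nu M_\tau+|\delta e|).
\end{equation}
\end{lemm}

\begin{proof}
Put $|\delta w|=|\delta X|+|\delta u|+\mu$. Apply (E1) to $\delta Y$ with $\gamma=C(|\delta w|+M_\tau)$. Then apply it to $\delta\nabla Y$ with
\[
\gamma=C(|\delta w|+M_\tau+|\delta Y|+|\delta Z|)(1+|\nabla Z^2|),
\]
and use (E3). This proves \eqref{first}.

As before, $\Delta$ is the value at $b$ minus the value at $a$. Put $\square=\delta\Delta$ and, on $[\tau,T]$,
\[
V=\nu+\sum_{i=1,2}(|\Delta\bY^i|+|\Delta\bZ^i|),\qquad V'=|\delta w|+M_\tau+\sum_{c=a,b}(|\delta\bY(c)|+|\delta\bZ(c)|).
\]
Lemma \ref{two}, \eqref{first} and (E3) give $\cn{\int_\tau^TVV'ds}_\tau\le C\nu M_\tau$.

Let $\psi$ be $F$ or $\partial_vF$, evaluated along the four solutions, with arguments $v^i_a$, $v^i_b$ and $w^i$. Then
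\[
\Delta\psi^i=\big[\psi(t',v^i_b,w^i)-\psi(t,v^i_b,w^i)\big]+\int_0^1\partial_v\psi(t,v^i_a+\alpha\Delta v^i,w^i)\,d\alpha\;\Delta v^i .
\]
Subtract the cases $i=1,2$. Use (H3) for the bracket and (H2) for the integral to get
\begin{equation}\label{box}
|\square\psi|\le C(|\delta e|+|\square Y|+|\square Z|+VV').
\end{equation}
The same computation for $G$ and $\partial_vG$ gives $\cn{\square\bY_T}_\tau\le C(\nu M_\tau+|\delta e|)$. By (E1) and \eqref{box} for $F$, the quantity $\cn{\sup|\square Y|}_\tau+\|\square Z\|_\tau$ obeys the same bound. By \eqref{box} for $\Gamma:=\partial_vF$, so does $\cn{\int_\tau^T|\square\Gamma|ds}_\tau$.

The generator of $\nabla Y$ is $\Gamma\cV$, where $\cV=(J,\nabla Y,\nabla Z)$. We have the identity
\begin{equation}\label{product}
\square(\Gamma\cV)=(\square\Gamma)\cV^2(a)+\Gamma^1(b)\,\square\cV+(\Delta\Gamma^1)\,\delta\cV(a)+\delta\Gamma(b)\,\Delta\cV^2 .
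\end{equation}
The last two terms are bounded by $CVV'$, and the second by $C(|\square\nabla Y|+|\square\nabla Z|)$. The first is bounded by $C_K|\square\Gamma|$. Indeed, $J$ and $\nabla Y$ are bounded, and either $\square\partial_zF=0$ or \eqref{tame} holds. One more application of (E1) proves \eqref{second}.
\end{proof}

\begin{prop}\label{lip}
Under (H4a), or under (H4b) and \eqref{tame}, we have for all $\theta$
\[
\|\delta\cZ\|_\theta\le\ell\cn{\delta X_T-\delta X_S}_\theta+L\mu+C\varpi\cn{Q}_\theta+C_K\sqrt\rho\,\cn{M^*}_\theta .
\]
\end{prop}

\begin{proof}
We form refinements with the pair of processes $P=(p^1,p^2)$ in place of $p$. Let $\pi_0$ be the $\rho$-refinement of $\{S,\theta,T\}$, and let $\pi_j$ be the $2^{-j}\rho$-refinement of $\pi_{j-1}$. The bound \eqref{count} holds with $\rho$ in place of $\rho_\theta$. By \eqref{sew}, $\delta A^{\pi_j}\to\delta\cZ$.

\emph{Step 1: the fine scales.} Fix $j\ge1$ and put $\eps=2^{-j}\rho$. Let $\tau\ge\theta$ be a point of $\pi_j\setminus\pi_{j-1}$, and apply $\delta$ to \eqref{germ}. For the first bracket, use \eqref{second} with equal $\HH$-components in $a^i,b^i$ and $\nu=C\eps^{2\beta}$. The other two terms produce expressions
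\[
(\square\nabla Z)e^1+(\Delta\nabla Z^2)\delta e,\qquad (\square\nabla Z)(p^1-p^1_\tau)+(\Delta\nabla Z^2)(\delta p-\delta p_\tau).
\]
For these, use \eqref{second} with $\nu=C\eps$, Lemma \ref{two} and (E4). With $O_\tau=\sup_{[\tau,\tau^+]}|\delta p-\delta p_\tau|$, we find
\begin{equation}\label{block}
\big\|(\delta A^{\pi_j}-\delta A^{\pi_{j-1}})\mathbf 1_{[\tau,\tau^+)}\big\|_\tau\le C_K\big(\eps^{2\beta}M_\tau+\eps\cn{O_\tau}_\tau+\eps|\delta p_\tau-\delta p_{\tau^-}|\big).
\end{equation}
We sum the squares over these points $\tau$. By \eqref{count} and (E4), $\E_\theta\sum M_\tau^2\le C\rho^2\eps^{-2}\cn{M^*}_\theta^2$. By \eqref{var}, $\E_\theta\sum O_\tau^2\le C\cn{Q}_\theta^2$.

In the last term of \eqref{block}, several points $\tau$ may share the same $\tau^-$. Let $[\sigma,\sigma^+)$ be an interval of $\pi_{j-1}$, and let $\theta'$ be a stopping time in $[\sigma,\sigma^+]$. Then $|P_{\sigma^+}-P_{\theta'}|\le4\eps$ and $\sigma^+-\theta'\le4\eps^2$. The total variation of the drift of $P$ on $[\theta',\sigma^+]$ has $\cn{\cdot}_{\theta'}$-norm at most $2\eps\|(B^1,B^2)\|_*\le C\eps$. So the increment of the martingale part of $P$ on this interval also has norm at most $C\eps$. By orthogonality, the squared increments of $P$ over the intervals of $\pi_j$ inside $[\theta',\sigma^+]$ have conditional expected sum at most $C\eps^2$. Hence $\E_{\theta'}\#(\pi_j\cap[\theta',\sigma^+))\le C$, and (E4) gives
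\[
\E_\sigma\sum_{\tau\in\pi_j\cap(\sigma,\sigma^+)}|\delta p_\tau-\delta p_\sigma|^2\le C\,\E_\sigma\sup_{[\sigma,\sigma^+]}|\delta p-\delta p_\sigma|^2 .
\]
By \eqref{var}, the sum over $\sigma\ge\theta$ has conditional expectation at most $C\cn{Q}_\theta^2$. Altogether,
\[
\|\delta A^{\pi_j}-\delta A^{\pi_{j-1}}\|_\theta\le C_K(\rho\eps^{2\beta-1}+\eps)\cn{M^*}_\theta .
\]
Summing over $j$ gives $\|\delta\cZ-\delta A^{\pi_0}\|_\theta\le C_K\rho\cn{M^*}_\theta$.

\emph{Step 2: the coarse scale.} Let $\theta=\theta_0\le\theta_1\le\cdots$ be the points of $\pi_0$ from $\theta$ on. By \eqref{count}, their counting measure satisfies the hypothesis of (E4) with a constant $C$. Put $a^i_k=(\theta_k,p^i_{\theta_k})$ and $V^k=Z^1(a^1_k)-Z^2(a^1_k)$. On $[\theta_k,\theta_{k+1})$,
\[
\delta A^{\pi_0}=V^k+\big[Z^2(a^1_k)-Z^2(a^2_k)\big]+\nabla Z^2(a^2_k)(\delta p-\delta p_{\theta_k})+\delta\nabla Z(a_k)(p^1-p^1_{\theta_k}).
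\]
By \eqref{taylor} and Lemma \ref{sharp}, the bracket has $\|\cdot\|_{\theta_k}$-norm at most $C(\varpi+\rho)|\delta p_{\theta_k}|$. Using (E4) and \eqref{var}, we see that the second and third terms contribute at most $C(\varpi+\rho)\cn{Q}_\theta$ to $\|\delta A^{\pi_0}\|_\theta$. By \eqref{first} and (E4), the fourth contributes at most $C\rho\cn{M^*}_\theta$.

Lemma \ref{four}, with the same parameters in both systems, gives
\[
\|V^k+V^{k-1}\|_{\theta_k}\le CM_{\theta_k},\qquad\|V^k-V^{k-1}\|_{\theta_k}\le C_K\rho M_{\theta_k}.
\]
By \eqref{tele} and (E4), the first term contributes at most $\|V^0\|_\theta+C_K\sqrt\rho\,\cn{M^*}_\theta$.

It remains to estimate $V^0$. Let $G^i(x)$ be the terminal function of the $i$-th system at the parameter $a^1_0$. By (E1) and \eqref{first},
\[
\|V^0\|_\theta\le\sd_\theta\big(G^1(X^1_T)-G^2(X^2_T)\big)+C\sqrt TM_\theta .
\]
Under (H4a), the first term on the right is at most $\ell\cn{\delta X_T-\delta X_S}_\theta+L\mu$. Under (H4b), this quantity bounds $\cn{G^1(X^1_T)-G^2(X^2_T+\delta X_S)}_\theta$, and what is left is
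\[
\int_0^1\partial_xG^2(X^2_T+\alpha\,\delta X_S,\omega)\,d\alpha\;\delta X_S .
\]
Replacing $(X^2_T,\omega)$ by $(X^2_\theta,\omega_{\cdot\wedge\theta})$ makes this expression $\cF_\theta$-measurable, with an error at most $C\rho|\delta X_S|$ in $\cn{\cdot}_\theta$. Collecting the terms completes the proof.
\end{proof}

\subsection{Small-time solvability}

\begin{theo}\label{main}
Let $0<\lambda<1$. There are positive constants $\eps_0$, $r_0$ and $R$, depending only on $L$, $\beta$, $\lambda$ and the dimensions, with the following property. Suppose that (H1)--(H3) and one of (H4a), (H4b) hold, and that
\[
\kappa\ell\le\lambda,\qquad T+\kappa\varpi\le\eps_0 .
\]
\begin{itemize}
\item[(i)] The flow \eqref{flow} has exactly one equilibrium solution with $\|\cZ\|_*\le R$ and $\kappa\|\cZ\|_*\le r_0$. The map $x_0\mapsto(X,\cY,\cZ)\in L^2_{\mathbb F}(0,T)$ is Lipschitz.
\item[(ii)] Every equilibrium solution with bounded $\cZ$ coincides with this one. Under (H4b), the processes $Z^t$ and $\cZ$ of the solution in (i) are uniformly bounded.
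\item[(iii)] If $\kappa\le\eps_0$ and $F$ is bounded in $\zeta$, there is no other equilibrium solution.
\end{itemize}
\end{theo}

The condition $T+\kappa\varpi\le\eps_0$ only asks that $T$ be small when (H4b) holds, when $G$ is deterministic, or when $\Sigma$ does not depend on $\zeta$.

\begin{proof}
Fix $q>2$, depending only on $\lambda$, such that $\lambda':=c_q(q(q-1)/2)^{1/2}\lambda<1$. Constants $C$ and $C_K$ may now depend on $q$. The letter $c$ denotes constants depending only on $q$ and $d$. Put
\[
N_S(u)=\|\zeta\|_{q,S}+T^{-1/4}\|\eta\|_{q,S}.
\]

\emph{Step 1: the basic inequality.} In the setting of Section \ref{stab}, let $\Lambda=N_S(\delta u)+|\delta X_S|+\mu$. The usual SDE estimate gives $\cn{\sup|\delta X|}_{q,S}\le C\Lambda$. Hence
\[
\|\delta B\|_{q,S}\le C\Lambda,\qquad\|\delta\Sigma\|_{q,S}\le\kappa N_S(\delta u)+CT^{1/4}\Lambda .
\]
By (E5) and Doob's inequality, applied to $M^2$ with exponent $q/2>1$ in the last estimate,
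\begin{align*}
\cn{\delta X_T-\delta X_S}_{q,S}&\le c_q\kappa N_S(\delta u)+CT^{1/4}\Lambda,\\
\cn{Q}_{q,S}&\le C\big(\kappa N_S(\delta u)+|\delta X_S|+T^{1/4}\Lambda\big),\\
\cn{M^*}_{q,S}&\le C\Lambda .
\end{align*}
Square the estimate of Proposition \ref{lip}, using $(x+y)^2\le(q-1)x^2+\frac{q-1}{q-2}y^2$ with $x$ its first term. Then apply (E2) with $k=q/2$. By \eqref{first} we also have $|\delta\cY_s|\le CM_s$, so that $T^{-1/4}\|\delta\cY\|_{q,S}\le CT^{1/4}\Lambda$. Since $T^{1/4}\le\sqrt\rho$, we obtain, under the hypotheses of Proposition \ref{lip},
\begin{equation}\label{star}
N_S(\delta\Phi(u))\le\lambda'N_S(\delta u)+cL\mu+C\varpi\big(\kappa N_S(\delta u)+|\delta X_S|\big)+C_K\sqrt\rho\,\Lambda .
\end{equation}

\emph{Step 2: an invariant ball.} Let $\|\zeta\|_*\le R$ and $\kappa\|\zeta\|_*\le r_0\le1/2$. If $(1+R)\sqrt T\le r_0$, then \eqref{small} holds with $\rho=2r_0$. By \eqref{crude} and Lemma \ref{sharp},
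\begin{equation}\label{inv}
\|\cZ\|_*\le2C_0<R,\qquad\kappa\|\cZ\|_*\le\lambda r_0+C(\kappa\varpi+\sqrt T+r_0^{2\beta})<r_0 .
\end{equation}
The last inequality holds if first $r_0$ and then $\eps_0$ are small, because $2\beta>1$. This is true for every starting time $S$.

Let $\cU$ be the set of such inputs on $[0,T]$ with $N_0(u)<\infty$. It contains $0$, and it is complete for $N_0$ by Fatou's lemma. Since $\cY$ is bounded, \eqref{inv} and (E2) give $\Phi(\cU)\subset\cU$.

\emph{Step 3: a smaller invariant set under (H4b).} For $0\le t<S<T$, let $\vartheta$ be given by \eqref{refl} and put $h=S-t$. The involution $\vartheta$ preserves $\mathbb P$ and each $\cF_s$. It fixes $\cF_t$-measurable variables and the increments of $W$ after $S$. Take as the second system the one with input $u$, restricted to $[S,T]$. Composing it with $\vartheta$ gives a first system as in Section \ref{stab}, with initial state $X_S\circ\vartheta$, input $u\circ\vartheta$ and output $\Phi(u)\circ\vartheta$.

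For constants $K_1,K_2$ to be chosen, let $\cU'$ be the set of $u\in\cU$ such that
\[
|\zeta|\le K_1,\qquad\cn{N_S(u\circ\vartheta-u)}_{q,t}\le K_2\sqrt h\quad\text{for all }t<S .
\]
It is closed in $\cU$ and contains $0$. Let $u\in\cU'$. Since $\delta X_S=(X_S-X_t)\circ\vartheta-(X_S-X_t)$,
\begin{equation}\label{sizes}
\begin{gathered}
\cn{\delta X_S}_t\le2(L+\kappa K_1)\sqrt h+2L(1+K_1)h,\\
\cn{\mu}_{q,t}\le c\sqrt h,\qquad\cn{\Lambda}_{q,t}\le C(1+K_1+K_2)\sqrt h .
\end{gathered}
\end{equation}

Let $a$ be deterministic, so that $\delta\bY_S(a)=\bY_S(a)\circ\vartheta-\bY_S(a)$. By \eqref{first}, which does not use \eqref{tame}, $|\delta\bY_S(a)|\le C\Lambda$. From $\delta Y_S=\E_S[\delta G+\int_S^T\delta F\,ds]$ and $\kappa\ell\le1$ we get more precisely
\begin{equation}\label{dY}
|\delta Y_S(a)|\le\ell|\delta X_S|+N_S(\delta u)+L\mu+CT^{1/4}\Lambda .
\end{equation}
Since $\vartheta$ changes the sign of $W_S-W_t$, Bessel's inequality gives
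\[
\big|\E_t[Y_S(W_S-W_t)^\top]\big|=\tfrac12\big|\E_t[\delta Y_S(W_S-W_t)^\top]\big|\le\tfrac12\sqrt h\,\cn{\delta Y_S}_t .
\]
Let $g\in L^2_{\mathbb F}(0,T)$ be the generator of $Y(a)$, evaluated along the solution. It\^o's isometry then yields
\[
\Big|\frac1h\E_t\int_t^SZ_s(a)\,ds\Big|\le\frac{\cn{\delta Y_S(a)}_t}{2\sqrt h}+c\Big(\E_t\int_t^S|g_s|^2ds\Big)^{1/2}.
\]
Apply this on the intervals of a uniform partition and let $h\to0$. The conditional averages on the left converge to $Z(a)$ in $L^2_{\mathbb F}$, and the last term converges to zero there. The same argument applies to $\nabla Z(a)$. By \eqref{sizes} and \eqref{dY}, almost everywhere,
\begin{equation}\label{Zbound}
\begin{gathered}
|Z(a)|\le\lambda K_1+\ell L+K_2+cL+CT^{1/4}(1+K_1+K_2),\\
|\nabla Z(a)|\le K:=C(1+K_1+K_2).
\end{gathered}
\end{equation}
Approximation by countably valued parameters and Lemma \ref{two} extend these bounds to random parameters. Thus \eqref{tame} holds, and the first bound passes to $Z^t$ and to $\cZ$.

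We may now use \eqref{star}, with $\rho=(1+(L+1)K_1)\sqrt T$ and $\varpi\le C\sqrt T$. It gives
\begin{equation}\label{K2}
\cn{N_S(\Phi(u)\circ\vartheta-\Phi(u))}_{q,t}\le\big(\lambda'K_2+cL+C(K_1,K_2)T^{1/4}\big)\sqrt h .
\end{equation}
With $c$ the larger of the constants in \eqref{Zbound} and \eqref{K2}, choose
\[
K_2=\frac{cL+1}{1-\lambda'},\qquad K_1=\frac{\ell L+K_2+cL+1}{1-\lambda}.
\]
For small $T$, \eqref{Zbound} and \eqref{K2} show that $\Phi(\cU')\subset\cU'$. Note that $K$ does not depend on $r_0$.

\emph{Step 4: proof of (i).} Under (H4a), put $\cU'=\cU$. Let $u^1\in\cU$ and $u^2\in\cU'$. Apply \eqref{star} with $S=0$, with $\vartheta$ the identity and with $\rho=2r_0$:
\[
N_0(\delta\Phi(u))\le(\lambda'+C\eps_0+C_K\sqrt{r_0})N_0(\delta u)+C_K|\delta x_0| .
\]
Choose $r_0$, and then $\eps_0$, so small that the preceding steps apply and the first factor is below $1$. For fixed $x_0$, the map $\Phi$ is then a contraction on $\cU'$. By the same inequality, its fixed point is the only fixed point in $\cU$, and it is Lipschitz in $x_0$.

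By Lemma \ref{two} and Proposition \ref{diag}, a fixed point yields an equilibrium solution. Conversely, take an equilibrium solution with the bounds in (i). Then $(\cY,\cZ)$ is an input, and it is fixed by $\Phi$ because the decoupled equations have unique solutions. It lies in $\cU$ since $\cY$ is then bounded. This proves (i).

\emph{Step 5: proof of (ii) and (iii).} Boundedness under (H4b) is \eqref{Zbound}. Suppose that an equilibrium solution has bounded $\cZ$. Then $f(S)=\|\cZ\mathbf 1_{[S,T]}\|_*$ is continuous and $f(T)=0$. Put $R'=\min(R,r_0/\kappa)$, with $R'=R$ if $\kappa=0$. By \eqref{inv} on $[S,T]$, the inequality $f(S)\le R'$ implies $f(S)<R'$. Hence $f(0)<R'$, and (i) applies.

If $F$ is bounded in $\zeta$, the pair $(\cY,\cZ)$ of any equilibrium solution is an input. By \eqref{crude},
\[
\|\cZ\|_\theta\le C_0\big(2+(\kappa+\sqrt T)\|\cZ\|_\theta\big),
\]
and $\|\cZ\|_\theta$ is a.s.\ finite. For $\kappa,T\le\eps_0$ and $\eps_0$ small, this gives $\|\cZ\|_*\le3C_0=R$ and $\kappa\|\cZ\|_*\le r_0$. Again (i) applies.
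\end{proof}

\begin{rem}
The generators of adjoint equations contain products of $(y,z)$ with functions of $(x,\eta,\zeta)$, so they are usually not globally Lipschitz. Under (H4b), existence for small $T$ remains true if $F$ satisfies its conditions only for $(\eta,\zeta,y,z)$ in bounded sets. Indeed, $L$ enters $K_1$ only as a bound for $\Sigma(s,x,\eta,0)$ and as a Lipschitz constant of $G$. Multiply $F$ by a smooth compactly supported function of $(\eta,\zeta,y,z)$ that equals $1$ when $|\eta|,|y|\le\sup|G|+1$ and $|\zeta|,|z|\le K_1$. The new generator is bounded. So for small $T$ the solution given by Theorem \ref{main} stays in this region, and it solves the original system.
\end{rem}

\section{Non-uniqueness of equilibrium solutions}\label{s3}

We first check that $\lambda<1$ is needed, by a bounded version of a familiar example for classical forward-backward SDEs; compare \cite[Chapter 1]{MY}.

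\begin{exam}
Let $n=m=d=1$, $x_0=0$, $B=F=0$, $\Sigma=\zeta$ and $G=g(x)$. Here $g$ is smooth and compactly supported, $|g'|\le1$, and $g(x)=x$ on $[-1,1]$. All our assumptions hold, with $\kappa=\ell=1$ and $\varpi=0$. For $c\in\R$, let $\tau$ be the exit time of $cW$ from $(-1,1)$. Then $X_s=Y^t_s=cW_{s\wedge\tau}$ and $Z^t_s=c\mathbf 1_{\{s<\tau\}}$ form an equilibrium solution. So for every $T$ there are infinitely many solutions with arbitrarily small bounded diagonals.
\end{exam}

For classical forward-backward SDEs, $\kappa\ell<1$ gives small-time uniqueness among all square-integrable solutions \cite[Chapter 1]{MY}. This is false for flows. In particular, the restriction on $\cZ$ in Theorem \ref{main}(i) cannot be removed.

\begin{theo}\label{nonunique}
Let $\kappa>1/\sqrt2$. There are $n$ and $L$ such that, for every $T\in(0,1]$, some flow satisfying (H1)--(H3) and (H4a), with this $\kappa$ and with $\ell=1$, $m=d=1$, $B=F=0$ and deterministic $G$, has two equilibrium solutions.
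\end{theo}

\begin{proof}
Let $n\ge7$, and let $e_i$ be the standard basis of $\R^n$, with indices modulo $n$. Put $\alpha=1/n$ and
\[
P_i=\sum_{k\ge0}\alpha(1-\alpha)^ke_{i+k}=\alpha e_i+(1-\alpha)P_{i+1}.
\]
The coordinates of $P_i$ are positive, sum to $1$, and are at most $\alpha/(1-(1-\alpha)^n)\le2/n$. Let $I_i$ be the segment from $P_{i+1}$ to $e_i$. Every $x\in I_i$ satisfies $x^{k+1}=(1-\alpha)x^k$ for $k\notin\{i-1,i\}$. If $j\notin\{i-1,i,i+1\}$, a point of $I_i\cap I_j$ would satisfy this for all $k$. It would then be zero, although its coordinates sum to $1$. So these segments are disjoint.

Choose $\chi_j\in C_c^\infty(\R^n;[0,1])$ equal to $1$ on $I_j$ and to $0$ on $I_i$ for $i\notin\{j-1,j,j+1\}$. Define
\[
G(\xi,x)=\sum_j(2\chi_j(\xi)-1)\Big(\frac1{\sqrt2}-|x-e_j|\Big)^+ .
\]
The open balls of radius $1/\sqrt2$ around the $e_j$ are disjoint. Hence $G$ is $1$-Lipschitz in $x$, and $G(\xi,e_j)=\sqrt2\chi_j(\xi)-1/\sqrt2$. The conditions on $G$ hold with a constant $L$ depending only on $n$.

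Let $T_k=T(1-2^{-k})$. For $k\ge0$, choose an event $E_k$ of probability $\alpha$ that depends only on $W_{T_{k+1}}-W_{T_k}$. Let $k^*$ be the first $k$ for which $E_k$ occurs, and put $X_s=\E_s[e_{k^*}]$. Then $X_0=P_0$. For $s\in[T_k,T_{k+1}]$, the martingale $X$ is constant on $\{k^*<k\}$, while on $\{k^*\ge k\}$
\[
X_s=P_{k+1}+\mathbb P(E_k|\cF_s)(e_k-P_{k+1})\in I_k .
\]
So $dX_s=\sigma_s\,dW_s$ on this interval, where $\sigma_s=\varphi_s(e_k-P_{k+1})$ and the scalar $\varphi_s$ vanishes on $\{k^*<k\}$.

The terminal value $G(X_t,X_T)$ gives
\[
Y^t_s=\sum_jG(X_t,e_j)X^j_s,\qquad Z^t_s=\sum_jG(X_t,e_j)\sigma^j_s .
\]
Since $X$ is continuous and $\sum_j\sigma^j_s=0$, the diagonal exists, is square-integrable, and equals
\[
\cZ_s=\sqrt2\,\varphi_sg_s,\qquad g_s=\chi_k(X_s)-\sum_j\chi_j(X_s)P_{k+1}^j .
\]
On $\{k^*\ge k\}$ we have $g_s\ge1-6/n$. Put $b_s=(e_k-P_{k+1})/(\sqrt2g_s)$ on this event, and $b_s=0$ otherwise. Then $\sigma_s=b_s\cZ_s$, and for large $n$
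\[
|b_s|\le\frac{\sqrt{1+2/n}}{\sqrt2\,(1-6/n)}\le\kappa .
\]
Now fix this process $b$, and take $\Sigma(s,\zeta,\omega)=b_s(\omega)\zeta$ and $x_0=P_0$. We have constructed one equilibrium solution. A second is $X\equiv P_0$, $Y^t\equiv G(P_0,P_0)$, $Z^t\equiv0$.
\end{proof}

\section{Concluding remarks and future problems}\label{s4}

Two restrictions of Theorem \ref{main} deserve further study.

The first is boundedness in the state variables, which excludes linear-quadratic models. Through \eqref{var} and \eqref{count}, it makes the conditional expected number of exit times uniformly bounded. This is what allows (E4) to sum the errors without loss of integrability. Coefficients of linear growth would need a weighted form of this argument.

The second concerns coefficients that are merely measurable in $\omega$. If $F$ is nonlinear in $z$, the first term of \eqref{product} contains a product of three processes that are only square-integrable in time. Each of (H4a) and (H4b) removes this obstacle, and we do not know whether the theorem holds without them. We also do not know whether the smallness of $\kappa\varpi$ is necessary.

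\end{document}
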